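# An Elementary Unification of Discrete and Gaussian Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model can corrupt a token by mutating it or by adding Gaussian noise to its embedding. Chandra et al. (2025) showed that the second method is a limit of the first: the token frequencies in a large mutating population converge to Gaussian diffusion, and the training loss converges with them. Their proof goes through a uniform normal approximation, convergence of transition kernels, and a compactness argument in path space. Here we give a much shorter proof that uses none of these. We compute the mean and covariance of one individual, apply the ordinary central limit theorem on a grid of times, and fill in the grid with Doob's inequality. This gives the joint limit of all eigenspaces under fewer hypotheses. We also find that the loss formula in the original theorem fails for some non-reversible mutation matrices. We prove it in every case where it is true, and give an embedding for which the whole theorem holds without reversibility.

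## 1 Introduction

Discrete diffusion (Campbell et al., 2022) is specified by a mutation matrix, and Gaussian diffusion on tokens (Dieleman et al., 2022) by an embedding. Comparing the two requires a way to translate between them. Theorem 4.1 of Chandra et al. (2025), stated formally in their App. E.2, supplies one. Replace a token by $\zeta$ copies that mutate independently, and rescale their frequencies. For $\zeta=1$ this is discrete diffusion. For $\zeta\to\infty$ the theorem makes three claims:

1. **Paths:** the slowest-decaying eigenspace converges to Gaussian diffusion.
2. **Other directions:** the remaining eigenspaces converge to noise whose law does not depend on the token.
3. **Loss:** the discrete ELBO integrand converges to the Gaussian one.

The original proof treats the population as one Markov process and studies its transitions. We treat it throughout as a sum of independent paths. We make three contributions.

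- We prove both claims about paths with **one covariance calculation and one maximal inequality**. No functional limit theorem or tightness criterion is cited.
- We obtain the joint limit of all eigenspaces, and drop the assumptions that the embedding is injective and nowhere zero.
- We find the limiting loss for every mutation matrix the theorem allows. It matches the published formula exactly when a certain spectral projection is orthogonal, which includes all reversible matrices. Otherwise the published formula is false, and a change of embedding repairs it.

## 2 Related work

**Gaussian limits of discrete diffusion.** Limits of one-dimensional birth and death chains go back at least to Stone (1963). Winkler et al. (2024) applied the two-token Ehrenfest case to generative modelling. The theorem for general alphabets, and the only proof of it we know, are due to Chandra et al. (2025). We keep their scaling, their split into signal and noise, and their Taylor expansion of the loss.

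**Diffusion approximation.** A standard route to such limits is to compute infinitesimal moments and invoke a general theorem, such as those of Kurtz (1971) or the martingale functional central limit theorem (Whitt, 2007). Olesker-Taylor and Schmid (2024) and Goenka and Prodromidis (2026) use diffusion approximation for Bernoulli–Laplace urns, on the same logarithmic time scale as ours. They first prove concentration, then start the approximation near equilibrium. The norm of a possibly oblique spectral projection enters the latter work, as it does our Sec. 4.2.

**Sums of processes and martingales.** Hahn (1978) proved central limit theorems for independent copies of a process using moments of increments. Loynes (1976) and Aldous (1989) showed that, for uniformly integrable martingales with a suitable continuous limit, finite-dimensional convergence implies convergence of paths. Our argument follows their principle, and we prove the instance we need directly. Removing a linear drift with an exponential factor is also classical (Doob, 1942).

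## 3 Background and motivation

### 3.1 Two diffusion models for a token

Tokens lie in $\{1,\dots,B\}$, and $\vec b$ is the indicator column vector of $b$. The clean token is $x_0$, and the model's prediction of it is a probability vector $\tilde x_0$. Functions of a token extend linearly to $\tilde x_0$. Quotients, square roots and products $\circ$ of vectors are entrywise. Fix an increasing, differentiable time dilation $\tau:(0,1)\to(0,\infty)$ and put

$$\sigma_t=\sqrt{1-e^{-2\tau_t}},\qquad u_t=\tfrac12\log(e^{2\tau_t}-1),\qquad \kappa_t=\frac{\dot\tau_te^{-2\tau_t}}{(1-e^{-2\tau_t})^2}.$$

**Gaussian diffusion.** Start the Ornstein–Uhlenbeck (OU) process $dZ=-Z\,d\tau+\sqrt2\,dW$ at $\mathrm{emb}(x_0)$ and set $z_t=Z_{\tau_t}$. This is the continuous Gaussian process with

$$\mathbb Ez_t=e^{-\tau_t}\mathrm{emb}(x_0),\qquad \mathrm{Cov}(z_t,z_s)=\sigma_s^2e^{-(\tau_t-\tau_s)}I\quad(s\le t).\tag{1}$$

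Its loss is $\kappa_t\|\mathrm{emb}(x_0)-\mathrm{emb}(\tilde x_0)\|^2$.

**The mutation matrix.** Let $\mathcal L$ be a rate matrix whose stationary distribution $\pi$ is positive. Like Chandra et al., we work with the expansion

$$e^{v\mathcal L^T}=\pi\mathbf 1^T+\sum_{i\ge1}e^{-\lambda_iv}P_i,\qquad 1=\lambda_1<\lambda_2<\cdots.\tag{2}$$

The $P_i$ are the spectral projections onto the left eigenspaces of $\mathcal L$, so $P_iP_j=\delta_{ij}P_i$ and $P_i\pi=0$. Taking $\lambda_1=1$ only fixes the unit of time. We do not assume reversibility. Define

$$\tilde Q_i=\mathrm{diag}(\pi)^{-1/2}P_i\,\mathrm{diag}(\pi)^{1/2},\qquad Q_i=\mathfrak j_i(\tilde Q_i\tilde Q_i^T)^{-1/2}\tilde Q_i.$$

The inverse is taken on $\mathrm{Im}\,\tilde Q_i$, and $\mathfrak j_i$ is an isometry from that space onto $\mathbb R^{\mathrm{rank}P_i}$. From the definition,

$$Q_iQ_i^T=I,\qquad Q_i\tilde Q_j=\delta_{ij}Q_i,\qquad \mathrm{Ker}\,Q_i=\mathrm{Ker}\,\tilde Q_i.\tag{3}$$

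**Population diffusion.** Let $X^1,\dots,X^\zeta$ be independent right-continuous chains with rate matrix $\mathcal L$, all started at $x_0$. Let $\vec x_t$ be their vector of token frequencies at time $\tau^\zeta_t$, and rescale it to $\vec x^\zeta_t$, where

$$\tau^\zeta_t=\tfrac12\log(\zeta e^{2\tau_t}-\zeta+1),\qquad \vec x^\zeta_t=\sqrt{\zeta-(\zeta-1)e^{-2\tau_t}}\;\frac{\vec x_t-\pi}{\sqrt\pi}.\tag{4}$$

This is the scaling in App. E.2 of Chandra et al.; their main text interchanges the signs of the two exponents. The loss is

$$L^\zeta=\zeta\dot\tau^\zeta_t\sum_{b\ne b'}\mathcal L_{bb'}\,\vec x_{t,b'}\,\mathbb D\big(\hat w(x_0)_{bb'}\,\|\,\hat w(\tilde x_0)_{bb'}\big).\tag{5}$$

Here $\mathbb D(\alpha\|\beta)=\alpha\log(\alpha/\beta)-\alpha+\beta$, and $\hat w(a)_{bb'}=p^a_b/p^a_{b'}$ with $p^a=e^{\tau^\zeta_t\mathcal L^T}\vec a$. Chandra et al. form $\hat w(\tilde x_0)$ by averaging these ratios in their main text, and by taking ratios of the averaged $p^a$ in their appendix. Our proof covers both conventions.

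### 3.2 The challenge in taking the limit

The frequencies start at a vertex of the simplex, far from the neighbourhood of $\pi$ where they look Gaussian. An argument through the population's Markov property must show how they arrive there, and then control the transitions from every nearby state. Working with individuals removes both tasks. At any finite set of times, the population is a sum of $\zeta$ independent bounded vectors, so only its mean and covariance matter.

## 4 Unifying discrete and Gaussian diffusion

### 4.1 Unification result

The limit is described by a family of matrices and a signal vector:

$$T_h=\sum_ie^{-\lambda_ih}\tilde Q_i\quad(h\in\mathbb R),\qquad m(x_0)=\tilde Q_1(\vec x_0/\sqrt\pi)=(P_1\vec x_0)/\sqrt\pi.$$

The embedding of Chandra et al. is $\mathrm{emb}(x_0)=Q_1(\vec x_0/\sqrt\pi)=Q_1m(x_0)$.

**Theorem 4.1.** (Stated precisely and proved in App. A.1.) *A population of size one is discrete diffusion. As $\zeta\to\infty$, the process $\vec x^\zeta_t$ converges to $e^{-\tau_t}m(x_0)$ plus Gaussian noise whose law does not depend on $x_0$. Moreover:*

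- *$Q_1\vec x^\zeta$ converges to Gaussian diffusion with embedding $\mathrm{emb}$.*
- *The component in $\mathrm{Ker}\,Q_1$ converges to noise alone, which in each eigenspace is a rescaled stationary OU process.*
- *$L^\zeta$ converges to $\kappa_t\|m(x_0)-m(\tilde x_0)\|^2$. This is the Gaussian loss for $\mathrm{emb}$ whenever $\tilde Q_1$ is symmetric.*

*Proof idea:* Represent an individual in state $b$ by $\phi(b)=(\vec b-\pi)/\sqrt\pi$. Waiting a time $h$ multiplies the expected value of $\phi$ by $T_h$. This gives the mean and covariance of the population, so the central limit theorem gives its limit on any grid of times. It also shows that $T_{-v}\phi(X_v)$ is a martingale, so Doob's inequality controls the path between grid points. To second order, the loss is the Dirichlet form of an eigenvector with eigenvalue $-1$, which is its squared norm. $\square$

### 4.2 Application: comparing losses without reversibility

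Chandra et al. claim the Gaussian loss for $\mathrm{emb}$ without assuming that $\tilde Q_1$ is symmetric. The last step of their calculation uses $\tilde Q_1^T\tilde Q_1=Q_1^TQ_1$, which fails for an oblique projection. In that case $Q_1$ shortens the signal. The remedy is to project orthogonally onto the space in which the signal lies.

**Proposition 4.2.** (Proof in App. A.2.)

*(a) Suppose $\dot\tau_t>0$. The limit of $L^\zeta$ equals $\kappa_t\|\mathrm{emb}(x_0)-\mathrm{emb}(\tilde x_0)\|^2$ for all $x_0,\tilde x_0$ if and only if $\tilde Q_1$ is symmetric. There is a three-token matrix, satisfying all the hypotheses of Chandra et al., for which the limit is $7/4$ times this value.*

*(b) Let the rows of $R$ be an orthonormal basis of $\mathrm{Im}\,\tilde Q_1$, and put $\mathrm{emb}^*=Rm$. For every $\mathcal L$ as in (2):*

- *$R\vec x^\zeta$ converges to Gaussian diffusion with embedding $\mathrm{emb}^*$;*
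- *the component $(I-R^TR)\vec x^\zeta$ in $\mathrm{Ker}\,R$ has a limit whose law does not depend on $x_0$;*
- *$L^\zeta$ converges to the Gaussian loss for $\mathrm{emb}^*$.*

*If $\tilde Q_1$ is symmetric, one may take $R=Q_1$, and then $\mathrm{emb}^*=\mathrm{emb}$.*

Discrete and Gaussian losses therefore remain comparable for non-reversible mutation, provided the Gaussian model uses $\mathrm{emb}^*$.

## 5 Conclusion

The Gaussian limit of discrete diffusion follows from the conditional mean of one individual, the central limit theorem, and Doob's inequality. The same calculation identifies the embedding that preserves the loss.

Our argument relies on independence between individuals. It does not address the separate simplicial limit of Chandra et al. (their Theorem 5.1), in which individuals interact through reproduction.

## A Theoretical results

### A.1 Proof of the Gaussian limit

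For processes on $(0,1)$, write $Y^\zeta\leadsto Y$ if $\mathbb EF(Y^\zeta)\to\mathbb EF(Y)$ for every compact interval $J\subset(0,1)$ and every bounded measurable function $F$ of the path on $J$ that is Lipschitz in the supremum norm. This is convergence in distribution, uniformly on compact sets. It implies Skorokhod convergence on each $J$, because the Skorokhod distance is at most the uniform one. The three textbook facts we use are stated in App. A.3.

Let $(G_u)_{u\in\mathbb R}$ be the continuous centred Gaussian process with $\mathrm{Cov}(G_{u+h},G_u)=T_h$ for $h\ge0$. Its existence is checked in Part 1 below.

**Theorem A.1.** (Precise form of Theorem 4.1.) *Assume the setting of Sec. 3.1. For $\zeta=1$ we have $\tau^\zeta_t=\tau_t$ and $\vec x^\zeta_t=(\vec x_t-\pi)/\sqrt\pi$. As $\zeta\to\infty$, for each $x_0$:*

1. *(Joint limit) $\vec x^\zeta\leadsto y$, where $y_t=e^{-\tau_t}m(x_0)+\sigma_tG_{u_t}$.*
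2. *(First eigenspace) $Q_1\vec x^\zeta\leadsto z$, the Gaussian diffusion (1) with $\mathrm{emb}(x_0)=Q_1(\vec x_0/\sqrt\pi)$.*
3. *(Other eigenspaces) The component $(I-\tilde Q_1)\vec x^\zeta=\sum_{i>1}\tilde Q_i\vec x^\zeta$ in $\mathrm{Ker}\,Q_1$ has a limit whose law does not depend on $x_0$. For $i>1$, $(\sigma_t^{-1}Q_i\vec x^\zeta_t)_t\leadsto(O_{\lambda_iu_t})_t$, where $O$ is the stationary OU process indexed by $\mathbb R$.*
4. *(Loss) With $t$, $\tilde x_0$ and the value of $\vec x^\zeta_t$ held fixed, $L^\zeta\to\kappa_t\|m(x_0)-m(\tilde x_0)\|^2$. If $\tilde Q_1$ is symmetric, and in particular if $\mathcal L$ is reversible, this equals $\kappa_t\|\mathrm{emb}(x_0)-\mathrm{emb}(\tilde x_0)\|^2$.*

*Proof.* The case $\zeta=1$ is read off from (4). Parts 1 and 2 prove claim 1, Part 3 deduces claims 2 and 3, and Part 4 proves claim 4.

**Part 1. Finitely many times.** We have $T_hT_k=T_{h+k}$ for all real $h,k$. Setting $v=0$ in (2) gives $T_0=I-\sqrt\pi\sqrt\pi^T$. Put

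$$\phi(b)=(\vec b-\pi)/\sqrt\pi=T_0(\vec b/\sqrt\pi).$$

Under $\pi$, this vector has mean $0$ and covariance $T_0$. For one individual $X$, (2) and the Markov property give

$$\mathbb E[\phi(X_{v+h})\mid (X_{v'})_{v'\le v}]=T_h\,\phi(X_v)\qquad(h\ge0).\tag{6}$$

Thus $T_h$ is the covariance function of $\phi$ along the stationary chain, so $G$ exists. It takes values in $\mathrm{Im}\,T_0$. It has a continuous version because $\mathbb E\|G_{u+h}-G_u\|^2=2\,\mathrm{tr}(T_0-T_h)=O(h)$.

For the chain started at $x_0$, as $v\to\infty$,

$$e^v\,\mathbb E\phi(X_v)=e^vT_v(\vec x_0/\sqrt\pi)\to m(x_0),\qquad \mathrm{Cov}\,\phi(X_v)\to T_0.$$

Define

$$u^\zeta_t=\tau^\zeta_t-\tfrac12\log\zeta=\tfrac12\log(e^{2\tau_t}-1+1/\zeta),\qquad\sigma^\zeta_t=e^{u^\zeta_t-\tau_t}.$$

These converge to $u_t$ and $\sigma_t$ uniformly on compact sets, and $\tau^\zeta_t\to\infty$. The prefactor in (4) is $e^{\tau^\zeta_t-\tau_t}=\sqrt\zeta\,\sigma^\zeta_t$, so

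$$\vec x^\zeta_t=\frac{\sigma^\zeta_t}{\sqrt\zeta}\sum_{j=1}^\zeta\phi\big(X^j_{\tau^\zeta_t}\big).\tag{7}$$

By independence and (6), for $s\le t$,

$$\begin{aligned}\mathbb E\vec x^\zeta_t&=e^{-\tau_t}e^{\tau^\zeta_t}\,\mathbb E\phi(X_{\tau^\zeta_t})\to e^{-\tau_t}m(x_0),\\ \mathrm{Cov}(\vec x^\zeta_t,\vec x^\zeta_s)&=\sigma^\zeta_t\sigma^\zeta_s\,T_{u^\zeta_t-u^\zeta_s}\,\mathrm{Cov}\,\phi(X_{\tau^\zeta_s})\to\sigma_t\sigma_sT_{u_t-u_s}.\end{aligned}$$

These limits are the mean and covariance of $y$. Stacked over finitely many times, (7) is a sum of $\zeta$ independent vectors of norm $O(\zeta^{-1/2})$. By the central limit theorem, the finite-dimensional laws of $\vec x^\zeta$ converge to those of $y$.

**Part 2. The times in between.** Fix a compact interval $J\subset(0,1)$. Constants $C$ depend only on $\mathcal L$, $\tau$ and $J$. By (6), $N_t=T_{-u^\zeta_t}\phi(X_{\tau^\zeta_t})$ is a martingale. Hence so is the normalized sum of its independent copies,

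$$M^\zeta_t=\zeta^{-1/2}\sum_{j=1}^\zeta N^j_t=T_{-u^\zeta_t}\,\vec x^\zeta_t/\sigma^\zeta_t.$$

By Part 1, its finite-dimensional laws converge to those of the continuous process $M_t=T_{-u_t}y_t/\sigma_t$. We have $\vec x^\zeta_t=\sigma^\zeta_tT_{u^\zeta_t}M^\zeta_t$ and $y_t=\sigma_tT_{u_t}M_t$, and these deterministic prefactors converge uniformly on $J$. So it suffices to show $M^\zeta\leadsto M$.

Take $s<t$ in $J$, and put $\xi=N_t-N_s$ and $h=u^\zeta_t-u^\zeta_s\le C$. We always have $\|\xi\|\le C$. We have $\|\xi\|\le Ch$ unless the individual jumps between $\tau^\zeta_s$ and $\tau^\zeta_t=\tau^\zeta_s+h$, which has probability at most $Ch$. So $\mathbb E\|\xi\|^2$ and $\mathbb E\|\xi\|^4$ are both at most $Ch$.

Expand the fourth power of the norm of a sum of $\zeta$ independent copies of $\xi$. Since $\mathbb E\xi=0$, only $\zeta$ diagonal terms and $3\zeta(\zeta-1)$ paired terms survive. Applying Cauchy–Schwarz to the paired terms,

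$$\mathbb E\|M^\zeta_t-M^\zeta_s\|^4\le3\big(\mathbb E\|\xi\|^2\big)^2+\zeta^{-1}\mathbb E\|\xi\|^4\le C(h^2+h/\zeta).$$

Partition $J$ by points $t_0<\dots<t_n$ so that both $t$ and $u_t$ increase by at most $\delta$ on each cell. For a path $f$, let $\bar f_t$ be its value at the last grid point not exceeding $t$. Doob's inequality on each cell gives

$$\limsup_{\zeta\to\infty}\ \mathbb E\sup_{t\in J}\|M^\zeta_t-\bar M^\zeta_t\|^4\le C\sum_k(u_{t_{k+1}}-u_{t_k})^2\le C\delta.$$

Let $F$ be bounded, measurable and $1$-Lipschitz. Then $F(\bar f)$ is a bounded continuous function of the finitely many values $f_{t_k}$, so $\mathbb EF(\bar M^\zeta)\to\mathbb EF(\bar M)$. Therefore

$$\limsup_{\zeta\to\infty}|\mathbb EF(M^\zeta)-\mathbb EF(M)|\le C\delta^{1/4}+\mathbb E|F(\bar M)-F(M)|.$$

As $\delta\to0$, the last term vanishes by continuity of $M$ and bounded convergence. This proves claim 1.

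**Part 3. Reading off the eigenspaces.** By (3),

$$Q_iT_hQ_i^T=e^{-\lambda_ih}I.$$

So $(Q_iG_u)_u$ has the covariance, and hence the law, of $(O_{\lambda_iu})_u$.

For $i=1$, the Gaussian process $Q_1y$ has mean $e^{-\tau_t}\mathrm{emb}(x_0)$. Since $e^{u_t}=\sigma_te^{\tau_t}$, its covariance at $s\le t$ is

$$\sigma_t\sigma_se^{-(u_t-u_s)}I=\sigma_s^2e^{-(\tau_t-\tau_s)}I.$$

This matches (1) and proves claim 2.

For $i>1$ we have $Q_im(x_0)=0$, so $\sigma_t^{-1}Q_iy_t=Q_iG_{u_t}$. Likewise $(I-\tilde Q_1)y_t=\sigma_t(I-\tilde Q_1)G_{u_t}$, which does not involve $x_0$. Finally, $(I-\tilde Q_1)\vec x^\zeta=\sum_{i>1}\tilde Q_i\vec x^\zeta$ because $T_0\vec x^\zeta=\vec x^\zeta$. This proves claim 3.

**Part 4. The loss.** Put $\epsilon=e^{-\tau^\zeta_t}$ and $g^a=(P_1\vec a)/\pi$. By (2), $p^a_b=\pi_b(1+\epsilon g^a_b+o(\epsilon))$, so

$$\hat w(a)_{bb'}=\frac{\pi_b}{\pi_{b'}}\big(1+\epsilon(g^a_b-g^a_{b'})+o(\epsilon)\big).$$

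The first-order term is linear in $\vec a$, so the same expansion holds for $\tilde x_0$ under either convention for $\hat w(\tilde x_0)$. Let $g=(P_1(\vec x_0-\tilde x_0))/\pi$. When $\alpha$ and $\beta$ approach a common positive limit, $\mathbb D(\alpha\|\beta)=(\alpha-\beta)^2/(2\beta)+O(|\alpha-\beta|^3)$. Hence

$$\mathbb D\big(\hat w(x_0)_{bb'}\,\|\,\hat w(\tilde x_0)_{bb'}\big)=\frac{\epsilon^2}2\,\frac{\pi_b}{\pi_{b'}}(g_b-g_{b'})^2+o(\epsilon^2).$$

By (4), holding $\vec x^\zeta_t$ fixed forces $\vec x_t\to\pi$. Also $\zeta\epsilon^2\to(e^{2\tau_t}-1)^{-1}$, so $\zeta\dot\tau^\zeta_t\epsilon^2=\dot\tau_te^{2\tau_t}(\zeta\epsilon^2)^2\to\kappa_t$. Substituting into (5),

$$L^\zeta\to\frac{\kappa_t}2\sum_{b,b'}\pi_b\mathcal L_{bb'}(g_b-g_{b'})^2=-\kappa_t(\pi\circ g)^T\mathcal Lg=\kappa_t\sum_b\pi_bg_b^2.$$

In the first equality the square terms vanish because $\mathcal L\mathbf 1=0$ and $\pi^T\mathcal L=0$. The second holds because $\pi\circ g\in\mathrm{Im}\,P_1$, so $(\pi\circ g)^T\mathcal L=-(\pi\circ g)^T$. Since $\sqrt\pi\circ g=m(x_0)-m(\tilde x_0)$, this is the claimed limit.

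If $\tilde Q_1$ is symmetric, it is an orthogonal projection. Then $Q_1=\mathfrak j_1\tilde Q_1$, so $\mathrm{emb}=\mathfrak j_1m$ has the same distances as $m$. If $\mathcal L$ is reversible, then $\mathrm{diag}(\pi)^{-1/2}\mathcal L^T\mathrm{diag}(\pi)^{1/2}$ is symmetric, and so is its spectral projection $\tilde Q_1$. $\blacksquare$

### A.2 Which embedding preserves the loss

*Proof of Proposition 4.2.*

**Part (a).** By (3), $\|Q_1w\|\le\|w\|$, with equality exactly when $w\perp\mathrm{Ker}\,\tilde Q_1$. The vectors $m(a)$ span $\mathrm{Im}\,\tilde Q_1$. So do their differences, because $\sum_a\pi_am(a)=0$. Since $\mathrm{emb}=Q_1m$, the two losses agree for all $x_0,\tilde x_0$ exactly when $\mathrm{Im}\,\tilde Q_1\perp\mathrm{Ker}\,\tilde Q_1$. For a projection, this is equivalent to symmetry.

For the example, take

$$\mathcal L=\frac18\begin{pmatrix}-7&4&3\\6&-8&2\\1&4&-5\end{pmatrix},\qquad r=\begin{pmatrix}1\\2\\-3\end{pmatrix},\qquad\ell=\begin{pmatrix}1\\0\\-1\end{pmatrix}.$$

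The rows and columns of $\mathcal L$ sum to zero, so $\pi$ is uniform. We have $\mathcal Lr=-r$, $\ell^T\mathcal L=-\ell^T$ and $\mathrm{tr}\,\mathcal L=-5/2$, so the eigenvalues are $0,-1,-3/2$. Since $r^T\ell=4$,

$$\tilde Q_1=P_1=\ell r^T/4,\qquad Q_1=\pm r^T/\sqrt{14}.$$

The vectors $P_1\vec b=r_b\ell/4$ are nonzero and distinct, as Chandra et al. require. Yet for every $w$,

$$\|\tilde Q_1w\|^2=\frac{(r^Tw)^2}8=\frac74\,\|Q_1w\|^2.$$

Taking $w=(\vec x_0-\tilde x_0)/\sqrt\pi$ gives the claim. For instance, if $x_0=1$ and $\tilde x_0$ puts all its mass on token $2$, the limiting loss is $3\kappa_t/8$, while the published formula gives $3\kappa_t/14$.

**Part (b).** The columns of $R^T$ lie in $\mathrm{Im}\,\tilde Q_1$, so $T_hR^T=e^{-h}R^T$ and $RT_hR^T=e^{-h}I$. The calculation for $i=1$ in Part 3 then shows that $Ry$ is Gaussian diffusion with embedding $Rm$.

The matrix $R^TR$ is the orthogonal projection onto $\mathrm{Im}\,\tilde Q_1$, which contains $m(x_0)$. So $(I-R^TR)y_t=\sigma_t(I-R^TR)G_{u_t}$ does not involve $x_0$. Since $R$ is an isometry on $\mathrm{Im}\,\tilde Q_1$, claim 4 gives

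$$L^\zeta\to\kappa_t\|\mathrm{emb}^*(x_0)-\mathrm{emb}^*(\tilde x_0)\|^2.$$

If $\tilde Q_1$ is symmetric, then by (3) the rows of $Q_1$ are an orthonormal basis of $(\mathrm{Ker}\,\tilde Q_1)^\perp=\mathrm{Im}\,\tilde Q_1$, so we may take $R=Q_1$. $\blacksquare$

### A.3 Standard facts

**Central limit theorem** (a case of van der Vaart, 1998, Prop. 2.27). Let $S^\zeta$ be a sum of $\zeta$ independent vectors in $\mathbb R^d$, each of norm at most $C\zeta^{-1/2}$. If $\mathbb ES^\zeta\to\mu$ and $\mathrm{Cov}\,S^\zeta\to\Sigma$, then $S^\zeta$ converges in law to $\mathcal N(\mu,\Sigma)$.

**Doob's inequality** (Revuz and Yor, 1999, Ch. II, §1). A right-continuous martingale $N$ on $[s,t]$ with values in $\mathbb R^d$ satisfies $\mathbb E\sup_{s\le t'\le t}\|N_{t'}\|^4\le(4/3)^4\,\mathbb E\|N_t\|^4$.

**Kolmogorov's continuity criterion** (Revuz and Yor, 1999, Ch. I). A centred Gaussian process with $\mathbb E\|G_u-G_{u'}\|^2\le C|u-u'|$ has a continuous version. We use this only to define the limit process.
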